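# SUPER-RESOLUTION BY ROUGH COORDINATES IN ANISOTROPIC INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

A function of two variables is observed through an isotropic blur in Gaussian white noise. It belongs to an anisotropic Sobolev ball whose derivatives are taken in known curvilinear coordinates. For straight coordinates the minimax rate is asymmetric in the two smoothness indices. We ask whether this rate depends on the coordinates, and find an explicit critical Hölder exponent. Smoother coordinates leave the rate unchanged, and we give the exact minimax constant. Rougher coordinates never worsen the rate and can improve it by a power of the noise level. We determine the best possible rate for every Hölder exponent greater than one. The improved rate is attained by a linear estimator, but not by the oracle among all filters. In severely ill-posed problems the asymmetry can disappear altogether.

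*AMS subject classifications.* 62G05, 62G20.
*Key words and phrases.* Statistical inverse problems, anisotropic smoothness, change of coordinates, exact minimax constants, super-resolution.

## 1. Introduction.

Let $\mathbb T=\mathbb R^2/\mathbb Z^2$, let $\|\cdot\|$ be the norm of $L_2(\mathbb T)$, and write $f_k$ for the coefficients of $f$ in the basis $e_k(x)=\exp(2\pi ik\cdot x)$, $k\in\mathbb Z^2$. A real function $f$ is to be estimated from

$$Y=Af+\varepsilon\xi,\qquad Ae_k=\sigma_k^{-1}e_k,\tag{1}$$

where $\xi$ is Gaussian white noise, $0<\varepsilon<1$, and $\sigma_k$ grows like $|k|^\beta$. In sequence form the data are $X_k=f_k+\varepsilon\sigma_k\xi_k$.

Fix integers $1\le m_1<m_2$ and numbers $p_1,p_2>0$, and put $D_j=p_j\partial_j^{m_j}$. Cavalier, Golubev, Picard and Tsybakov (2002), cited below as CGPT, study (1) with $\beta=3/2$ on the ball $\|D_1f\|^2+\|D_2f\|^2\le1$. There $f$ is a temperature field that is smoother along the parallels than along the meridians. By the theorem of Pinsker (1980), the minimax risk on this ball has order $\varepsilon^{2\gamma}$, where

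$$\gamma=\frac2{2+\kappa},\qquad \kappa=\frac{2\beta+1}{m_1}+\frac1{m_2}.\tag{2}$$

Remark 4 of CGPT points out that this rate is asymmetric although the blur is isotropic. The whole cost of ill-posedness falls on the less smooth direction.

The curves along which a field is smooth need not be straight. For a known diffeomorphism $\Phi$ of $\mathbb T$, the same ball in the coordinates $\Phi_1,\Phi_2$ is

$$\mathcal F(\Phi)=\{g\circ\Phi:\ Q_\Phi(g)\le1\},\qquad Q_\Phi(g)=\sum_{j=1}^2\|(D_jg)\circ\Phi\|^2.\tag{3}$$

Let $\mathcal R_\varepsilon(\Phi)=\inf_{\hat f}\sup_{f\in\mathcal F(\Phi)}\mathbf E_f\|\hat f-f\|^2$. Our question is whether the rate (2) depends on $\Phi$.

One expects that it does not. Composition with $\Phi$ is an isomorphism of $L_2$, so it changes the widths of the ball by bounded factors only. It is also an isomorphism of $H^1$, and the blur has no preferred direction. We show that this expectation is correct for $\Phi\in C^r$ when $r\ge r_*$ and false when $1<r<r_*$, where

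$$r_*=1+\frac{(\beta-1/2)_+(m_2-m_1)}{m_2+\max(m_2,\beta)}.\tag{4}$$

When the rate changes, it improves.

The reason is a moiré effect. To a given accuracy, $g$ is described by its Fourier coefficients in a long thin rectangle. The blur is much weaker on a disc of the same area. If the Jacobian of the change of variables carries a fine tilted grating, the rectangle is cut into pieces, and faint copies of the pieces appear side by side at low frequencies. The Hölder exponent limits the contrast of these copies. We construct such gratings and prove that no diffeomorphism does better.

Anisotropic deconvolution has since been studied for more general classes and losses by Comte and Lacour (2013), Rebelles (2015) and Lepski and Willer (2019), always with straight axes. For direct observations, Juditsky, Lepski and Tsybakov (2009) and Baraud and Birgé (2014) estimate composite functions, and Lepski and Rebelles (2020) treat an unknown rotation. In those works the inner map is unknown and its complexity is a cost. We know of no earlier result in which roughness of the coordinates lowers the minimax risk.

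## 2. Main results.

We work under two assumptions.

ASSUMPTION 1. $\sigma_k=(\alpha_0^2+|k|^2)^{\beta/2}$ for some $\alpha_0>0$ and $\beta\ge0$.

ASSUMPTION 2. For some $r>1$ and $L>1$, the map $\Phi$ belongs to the set $\mathcal D_r(L)$ of maps $\mathrm{id}+u$ with $u$ periodic, $\|u\|_{C^r}\le L$ and $\det\nabla\Phi\ge1/L$.

For $r=j+s$ with $j$ an integer and $0<s\le1$, the $C^r$ norm bounds the derivatives up to order $j$ and the $s$-Hölder constants of those of order $j$. The maps in $\mathcal D_r(L)$ are coverings of degree one, hence diffeomorphisms, and their inverses lie in some $\mathcal D_r(L')$.

Let $a(t)=(t_1^{2m_1}+t_2^{2m_2})^{1/2}$ and

$$c_0=(2\pi)^{-2\beta-2}p_1^{-(2\beta+1)/m_1}p_2^{-1/m_2}\int_{\mathbb R^2}|t_1|^{2\beta}(1-a(t))_+^2\,dt.$$

Define

$$G(\Phi)=\int_{\mathbb T}|\nabla\Phi_1|^{2\beta}\det\nabla\Phi\,dx,\qquad \varrho_\varepsilon(\Phi)=\Big(1+\frac2\kappa\Big)\Big(\frac{\kappa c_0G(\Phi)\varepsilon^2}{2}\Big)^{\gamma}.\tag{5}$$

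THEOREM 1. *Under Assumptions 1 and 2, uniformly in $\Phi\in\mathcal D_r(L)$ as $\varepsilon\to0$,*

$$\mathcal R_\varepsilon(\Phi)\le(1+o(1))\varrho_\varepsilon(\Phi).\tag{6}$$

*If $r>r_*$, then, with the same uniformity,*

$$\mathcal R_\varepsilon(\Phi)=(1+o(1))\varrho_\varepsilon(\Phi).\tag{7}$$

To describe what happens below $r_*$, put

$$b=\min\Big\{1,\ \max\Big(\frac{m_1+m_2}{2m_2},\ \frac{2m_1+2r-1}{2m_2+1}\Big)\Big\},\qquad \Delta=(2\beta-1)(1-b)-2(r-1),\tag{8}$$

$$\kappa_r=\kappa-\frac{\Delta_+}{m_1},\qquad \gamma_r=\frac2{2+\kappa_r}.\tag{9}$$

For $r>1$, the number $\Delta$ has the sign of $r_*-r$. Thus $\gamma_r>\gamma$ exactly when $r<r_*$. Also, $b<1$ exactly when $r<1+m_2-m_1$, and this bound exceeds $r_*$.

THEOREM 2. *Under Assumption 1, for all $r>1$ and $L>1$,*

$$\inf_{\Phi\in\mathcal D_r(L)}\mathcal R_\varepsilon(\Phi)\asymp\varepsilon^{2\gamma_r},\qquad\varepsilon\to0.\tag{10}$$

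*There is a single map $\Phi\in\mathcal D_r(L)$, depending neither on $\varepsilon$ nor on $A$, such that $\mathcal R_\varepsilon(\Phi)\le\varepsilon^{2\gamma_r}\log^C(1/\varepsilon)$ for some $C$ and all small $\varepsilon$. The upper bounds are attained by linear estimators.*

In the sense of Baire category, the improvement is typical along a sequence of noise levels. Let $\mathcal X_r$ be the set of maps $\mathrm{id}+u$ with positive Jacobian and $u$ in the $C^r$ closure of $C^\infty(\mathbb T,\mathbb R^2)$.

COROLLARY 1. *Under Assumption 1, if $1<r<r_*$, then for all $\Phi$ in a residual subset of $\mathcal X_r$,*

$$\liminf_{\varepsilon\to0}\frac{\log\mathcal R_\varepsilon(\Phi)}{\log\varepsilon}=2\gamma<2\gamma_r=\limsup_{\varepsilon\to0}\frac{\log\mathcal R_\varepsilon(\Phi)}{\log\varepsilon}.$$

The oracle inequalities of CGPT compare an estimator with the best of a family of filters $\sum_k\lambda_kX_ke_k$. Even the best of all filters, chosen with knowledge of $f$, misses the improvement.

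PROPOSITION 1. *Under Assumptions 1 and 2, there is $c>0$ such that, for small $\varepsilon$,*

$$\sup_{f\in\mathcal F(\Phi)}\ \inf_\lambda\ \mathbf E_f\Big\|\sum_k\lambda_kX_ke_k-f\Big\|^2\ge c\,\varepsilon^{2\gamma}.$$

REMARK 1. The effect needs both blur and anisotropy. A dimension count, given after (12) below, shows that no $\Phi$ can bring $\kappa$ below the symmetric value $(\beta+1)(1/m_1+1/m_2)$. The gap between the two is $\beta(1/m_1-1/m_2)$.

REMARK 2. The two fractions in (8) express two constraints on the disc that receives the copies. It must contain as many frequencies as the rectangle. It must also be large enough to place the copies where the Fourier coefficients of $g$ itself do not mask them. The second constraint affects the rate only when $\beta>m_2$.

We do not determine the exact constant for $r\le r_*$, or whether the logarithm in Theorem 2 is necessary. Our maps do not preserve area, and we do not treat adaptation to an unknown $\Phi$.

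REMARK 3. The folding idea is classical in optics. Grimm and Lohmann (1966) and Lukosz (1966) use grating masks to trade unused bandwidth in one direction for resolution in the other. Charnotskii, Myakinin and Zavorotnyy (1990) observed super-resolution caused by turbulent distortions. Here there is one image and no mask, and the new results are the threshold, the optimal rates and the converse for all diffeomorphisms. The proof of (7) uses Pinsker's Gaussian prior. Minimax constants containing a spatial integral, as in (5), occur in regression [Golubev and Nussbaum (1990), Efromovich and Pinsker (1996)]. The theory of Hilbert scales [Mair and Ruymgaart (1996)] requires a two-sided link between the operator and the smoothness scale, which is absent here.

## 3. Examples.

EXAMPLE 1 (The temperature model). The sequence model (45) of CGPT has $\beta=3/2$. Then $r_*=3/2-m_1/(2m_2)$ and

$$\kappa=\frac4{m_1}+\frac1{m_2},\qquad \kappa_r=\frac{2r+1}{m_1}+\frac2{m_2}\quad(1<r\le r_*).$$

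As $r\downarrow1$, the weights $(4,1)$ of their Remark 4 become $(3,2)$.

EXAMPLE 2 (Stronger blur). For $\beta=4$ and $m=(1,4)$ we have $r_*=37/16$, so twice continuously differentiable coordinates can change the rate. With $m_1$ fixed, $r_*\to\infty$ as $\beta,m_2\to\infty$. Hence no finite smoothness of $\Phi$ guarantees invariance in all problems.

EXAMPLE 3 (Undulating parallels). Let $\Phi(x)=(x_1+u(x_2),x_2)$ with $u$ smooth and periodic. By (7),

$$\frac{\mathcal R_\varepsilon(\Phi)}{\mathcal R_\varepsilon(\mathrm{id})}\to\Big(\int_0^1(1+u'(t)^2)^\beta\,dt\Big)^\gamma.$$

Smooth undulation therefore raises the risk when $\beta>0$.

## 4. Preliminary lemmas.

Constants $C,c>0$ may depend on $\alpha_0,\beta,m,p,r,L$. Let $P_\nu$ be the projection on the frequencies $|k|\le\nu$, and let $T_\Phi g=g\circ\Phi$. A function is identified with the operator of multiplication by it. Hilbert–Schmidt and trace norms of real operators are computed in the complexification.

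Write $D=(D_1,D_2)$, $\Theta=\Phi^{-1}$ and $w=\det\nabla\Theta$. Changing variables gives

$$T_\Phi^*=wT_\Theta,\quad \|T_\Phi g\|\asymp\|g\|,\quad Q_\Phi(g)\asymp\|Dg\|^2,\quad \|(I-P_\nu)T_\Phi g\|\le\frac{\|\nabla T_\Phi g\|}{\nu}\le\frac{C\|\nabla g\|}{\nu}.\tag{11}$$

Define $a_k\ge0$ by $\|Dg\|^2=\sum a_k^2|g_k|^2$. For small $\mu>0$ put $W_j=(2\pi)^{-1}(p_j\mu)^{-1/m_j}$ and $N=W_1W_2$. Then

$$\mu a_k=a(k_1/W_1,k_2/W_2),\qquad W_2\asymp W_1^{m_1/m_2},\qquad W_1^{2\beta}N\asymp\mu^{-\kappa}.$$

We use a standard lower bound. Suppose that $\mathcal F(\Phi)$ contains the centered ball of radius $\rho$ in a $d$-dimensional space on which $\|Af\|\le s\|f\|$. Diagonalizing the form $\|Af\|^2$ on this space and applying Assouad's lemma to an inscribed cube gives

$$\mathcal R_\varepsilon(\Phi)\ge c\min(\rho^2,\ d\varepsilon^2/s^2).\tag{12}$$

For instance, $\mathcal F(\Phi)$ contains a ball of radius $c\mu$ and dimension of order $N$. The conditions $P_{c\sqrt N}f=0$ remove at most half of this dimension. Hence $\mathcal R_\varepsilon(\Phi)\ge c\min(\mu^2,\varepsilon^2N^{\beta+1})$, which is the bound of Remark 1.

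Fix $0<\delta\le1/4$. Let $\Pi$ be the projection on the space $\mathcal H$ of real functions with spectrum in

$$\{k:\ \delta W_1\le|k_1|\le2W_1,\ |k_2|\le2W_2\}.$$

In Lemmas 1 and 2, Assumptions 1 and 2 hold, $\mu$ is small, and constants may depend on $\delta$. The first lemma bounds the part of $\mathcal H$ that $\Phi$ can send to low frequencies.

LEMMA 1. *For every integer $s\ge1$ and all $1\le\nu\le W_1$,*

$$\|P_\nu T_\Phi\Pi\|_{\rm HS}^2\le C_sN\,\frac{\nu}{W_1}\Big[\Big(\frac\nu{W_1}\Big)^{2s}+W_1^{2-2r}\Big].$$

PROOF. Let $\Psi$ be a diffeomorphism with $|\nabla\Psi|\le C$ and $\det\nabla\Psi\ge c$. We first show that, for bounded $\psi$,

$$\|\Pi\,\psi\,T_\Psi P_\nu\|_{\rm HS}\le C\|\psi\|_\infty\sqrt{\nu W_2}.\tag{13}$$

Let $F$ be the Fourier multiplier $(1+|l_1|/\nu)^{-1}$. By the chain rule, $\|F^{-1}T_\Psi P_\nu\|\le C$. Moreover,

$$\|\Pi\psi F\|_{\rm HS}^2\le\sum_l|\psi_l|^2\sum_{k:\,|k_2|\le2W_2}\Big(1+\frac{|k_1-l_1|}\nu\Big)^{-2}\le C\|\psi\|^2\nu W_2.$$

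This proves (13).

Now obtain $\Psi$ by convolving $\Theta-\mathrm{id}$, at scale $1/W_1$, with a Schwartz kernel of integral one whose higher moments vanish. Then

$$\|\Psi-\Theta\|_\infty\le CW_1^{-r},\qquad\|\nabla\Psi-\nabla\Theta\|_\infty\le CW_1^{1-r},$$

and the derivatives of $\nabla\Psi$ of order $j$ are $O(W_1^{(j+1-r)_+})$. In particular, (13) applies to all the maps $\Psi_t=\Psi+t(\Theta-\Psi)$, $0\le t\le1$. With $\tilde w=\det\nabla\Psi$,

$$T_\Phi^*=\tilde wT_\Psi+(w-\tilde w)T_\Psi+\sum_{j=1}^2\int_0^1w\,(\Theta-\Psi)_j\,T_{\Psi_t}\partial_j\,dt.$$

Multiply by $\Pi$ on the left and by $P_\nu$ on the right. By (13), the last two terms have Hilbert–Schmidt norm at most $CW_1^{1-r}\sqrt{\nu W_2}$.

For the first term, write

$$\partial_1^s\,\tilde wT_\Psi=\sum_{|\mathbf j|\le s}\psi_{\mathbf j}\,T_\Psi\,\partial^{\mathbf j}.$$

Each $\psi_{\mathbf j}$ is a sum of products of entries of $\nabla\Psi$, differentiated $s-|\mathbf j|$ times in total. Since $j\mapsto(j+1-r)_+$ is superadditive, $\|\psi_{\mathbf j}\|_\infty\le C_s(1+W_1^{s-|\mathbf j|+1-r})$. On $\mathcal H$, the inverse of $\partial_1^s$ has norm at most $C_sW_1^{-s}$. So (13) gives

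$$\|\Pi\tilde wT_\Psi P_\nu\|_{\rm HS}\le C_s\sqrt{\nu W_2}\,\big[(\nu/W_1)^s+W_1^{1-r}\big].$$

Taking adjoints proves the lemma. □

Next we remove the lowest frequencies by a small correction.

LEMMA 2. *Let $b<1$, fix $0<\tau\le1/2$, and put $\nu=\tau^{\beta+1}W_1^b$. There is a linear map $Z$ from $\mathcal H$ to the real trigonometric polynomials such that $\|Z\|\le C$,*

$$P_\nu T_\Phi(I-Z)=0,\qquad \|Z\|_{\rm HS}+\mu\|DZ\|_{\rm HS}\le C\tau\sqrt N,\tag{14}$$

*and, on $\mathcal H$,*

$$AT_\Phi(I-Z)=A(I-P_{\tau W_1})T_\Phi+E,\qquad \|E\|_{\rm HS}^2\le NW_1^{-2\beta}\big(C\tau+C_\tau W_1^\Delta+o(1)\big).\tag{15}$$

*Here $C$ does not depend on $\tau$.*

PROOF. For small $\mu$ we have $W_2\le\nu\le\tau W_1$. Use Lemma 1 with $s\ge\max\{\beta,(r-1)/(1-b)\}$, and sum over the dyadic annuli with outer radii $x=2^{-j}\tau W_1>\nu$. This gives

$$\|A(P_{\tau W_1}-P_\nu)T_\Phi\Pi\|^2_{\rm HS}\le CN\Big(\tau W_1^{-2\beta}+W_1^{1-2r}\sum_xx^{1-2\beta}\Big).\tag{16}$$

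The sum is at most $C(\nu^{1-2\beta}+W_1^{1-2\beta}\log W_1)$. Also $\nu^{1-2\beta}W_1^{1-2r}=C_\tau W_1^{\Delta-2\beta}$. Hence (16) satisfies the bound claimed in (15). Once the first relation in (14) holds, we have

$$E=A(P_{\tau W_1}-P_\nu)T_\Phi-A(I-P_\nu)T_\Phi Z.$$

It remains to construct $Z$ and to bound the last operator.

Suppose first that $b=(m_1+m_2)/(2m_2)$. Let $Z$ be the orthogonal projection of $\mathcal H$ on the orthogonal complement of the kernel of $P_\nu T_\Phi$. Its rank is at most $C\nu^2\le C\tau^{2\beta+2}N$, and $\mu D$ is bounded on $\mathcal H$. This proves (14). The part of $A(I-P_\nu)T_\Phi Z$ below frequency $\tau W_1$ is controlled by (16). The squared norm of the remaining part is at most $C(\tau W_1)^{-2\beta}\tau^{2\beta+2}N$, as required.

Otherwise $b=(2m_1+2r-1)/(2m_2+1)$. By (11), for a large constant $K$ the operator $J=P_\nu T_\Phi P_{K\nu}T_\Theta$ is within $1/2$ of the identity on the range of $P_\nu$. Set

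$$Z=P_{K\nu}T_\Theta J^{-1}P_\nu T_\Phi.$$

Then $\|Z\|\le C$ and $P_\nu T_\Phi Z=P_\nu T_\Phi$. Lemma 1 gives $\|Z\|^2_{\rm HS}\le CN\nu W_1^{1-2r}$. Therefore

$$\|Z\|^2_{\rm HS}+\mu^2\|DZ\|^2_{\rm HS}\le C(\nu/W_2)^{2m_2}N\nu W_1^{1-2r}\le C\tau^2N.$$

Finally, $\|A(I-P_\nu)T_\Phi Z\|_{\rm HS}^2\le CN\nu^{1-2\beta}W_1^{1-2r}$, which was evaluated above. □

The upper bounds in Theorem 2 will come from a stability inequality, through the factorization argument of Douglas (1966). The next lemma does not use Assumption 1.

LEMMA 3. *Let Assumption 2 hold. Suppose that $\|g\|\le K_1\|AT_\Phi g\|+K_2\|Dg\|$ for all real $g$ with $\|Dg\|<\infty$. Then, for any $W\ge1$ and $V=W^{m_1/m_2}$, some linear estimator has maximal risk on $\mathcal F(\Phi)$ at most*

$$C\big(K_2^2+W^{-2m_1}+\varepsilon^2K_1^2WV\big).$$

PROOF. Let $\Pi_0$ be the projection on $|k_1|\le W$, $|k_2|\le V$. The map $(K_1AT_\Phi g,K_2Dg)\mapsto\Pi_0g$ is well defined and has norm at most $\sqrt2$. Extend it by continuity, and by zero on the orthogonal complement of its domain. We obtain

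$$\Pi_0=K_1S_1AT_\Phi+K_2S_2D,$$

where $\|S_j\|\le\sqrt2$ and $S_1$ has rank at most $CWV$. As an estimator of $g$, the statistic $K_1S_1Y$ has bias at most $C(K_2+W^{-m_1})\|Dg\|$ and variance at most $C\varepsilon^2K_1^2WV$. Compose it with $\Phi$. □

We now define the gratings. Assume $b<1$. Rudin (1959) gives signs $s_j=\pm1$ such that $|\sum_{j=1}^ns_je^{ijt}|\le5\sqrt n$ for all $n$ and $t$. Let $K$ be a large integer, to be fixed in Lemma 5. For a large integer $\nu$ and $0<\eta\le1$, put

$$W=\nu^{1/b},\qquad V=W^{m_1/m_2},\qquad M=\lceil W/\nu\rceil,\qquad \alpha=\eta W^{1-r}M^{-1/2},$$

$$q=(\nu,3\lceil V\rceil),\qquad H=K^2\nu,\qquad h=(0,H).$$

The grating is

$$v_{\nu,\eta}=v^++\overline{v^+},\qquad v^+=\frac\alpha{2\pi\nu}\sum_{j=1}^M\frac{s_j}j\,e_{-jq-h}.\tag{17}$$

The two fractions in the definition of $b$ give, respectively,

$$MV\le2\nu,\qquad \nu^{-m_2}\le C\alpha\eta^{-1}W^{-m_1}.\tag{18}$$

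For $\nu$ large in terms of $K$, the degree of $v^+$ is at most $CW$. Summation by parts and Bernstein's inequality then give

$$\|v^+\|_\infty\le C\alpha/\nu,\qquad\|\nabla v^+\|_\infty\le C\eta W^{1-r},\qquad\|v^+\|_{C^r}\le C\eta.\tag{19}$$

In (19) and in the next two proofs, $C$ does not depend on $K,\nu,\eta$.

LEMMA 4. *For $y=v^+$ or $y=\overline{v^+}$,*

$$\Big|\int g\,\partial_1(y\psi)\Big|\le C\alpha\big(\|g\|+W^{-m_1}\|Dg\|\big)\big(\|\psi\|+\nu^{-1}\|\partial_1\psi\|\big).$$

PROOF. By conjugation, take $y=v^+$. The term $\int gy\,\partial_1\psi$ is bounded by (19). For the other term, let $d_k=1+|k_2/V|^{m_2}$. The sum of $d_k^{-2}$ along any progression with step $q$ is at most $C$. Hence

$$|(g\,\partial_1y)_l|^2\le\alpha^2\Big(\sum_j|g_{l+h+jq}|\Big)^2\le C\alpha^2\sum_jd_{l+h+jq}^2|g_{l+h+jq}|^2.$$

Since $\sum_j(1+|k_1-j\nu|/\nu)^{-2}\le C$, it follows that

$$\sum_l(1+|l_1|/\nu)^{-2}|(g\,\partial_1y)_l|^2\le C\alpha^2\sum_kd_k^2|g_k|^2.$$

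Now apply the Cauchy–Schwarz inequality and use $V^{m_2}=W^{m_1}$. □

Let $\nu_n=(n!)^2$ and $\eta_n=n^{-2}$. We consider maps $\Phi=\Theta^{-1}$ with $\Theta(z)=(z_1+u(z),z_2)$, in two cases:

(a) $u=v_{\nu,\eta}$ with $\nu\ge n_0$;

(b) $u=\sum_{j\ge n_1}v_{\nu_j,\eta_j}$ with $n_1\ge n_0$, and $(\nu,\eta)=(\nu_n,\eta_n)$ for any $n\ge n_1$.

LEMMA 5. *The integers $K$ and $n_0$ can be chosen so that, in both cases and for all real $g$,*

$$\|g\|\le C\alpha^{-1}\|P_{2H}T_\Phi g\|+C\eta^{-1}W^{-m_1}\|Dg\|.\tag{20}$$

PROOF. Write $f=T_\Phi g$, $v=v_{\nu,\eta}$ and $\omega=W^{-m_1}\|Dg\|$. Split $u=u_0+\tilde v$, where $u_0$ is the sum of the gratings that precede $v$. In case (a), $u_0=0$ and $\tilde v=v$.

Given $K$, take $n_0$ so large that $\alpha\le1/K$ and that the sup norms of the gradients of all the gratings sum to at most $1/K$. We may also assume that the amplitudes of the gratings that follow $v$ sum to at most $\alpha/K$.

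*Step 1: reading the copies.* Let

$$\mathcal K_j=\{k:\ j\nu\le k_1<(j+1)\nu,\ |k_2|\le V\},\qquad \mathcal K=\bigcup_{j=1}^M\mathcal K_j.$$

Let $g_{\mathcal K}$ be the part of $g$ with spectrum in $\mathcal K$. Steps 1–3 bound $\|g_{\mathcal K}\|$, so we may suppose that it is positive. Put

$$\varphi=\frac i{\|g_{\mathcal K}\|}\sum_{j=1}^M\sum_{k\in\mathcal K_j}s_j\overline{g_k}\,e_{jq-k},\qquad B(y,\psi)=\int g\,\partial_1(y\psi e_h).$$

The frequencies $jq-k$ are distinct, and by (18) they have length at most $C\nu$. Thus $\|\varphi\|=1$. For $k\in\mathcal K_j$,

$$B(v^+,e_{jq-k})=-i\alpha\sum_{j'=1}^Ms_{j'}\,\frac{k_1+(j'-j)\nu}{j'\nu}\,g_{k+(j'-j)q}.$$

Each fraction lies in $[1,2]$. So the terms with $j'=j$ contribute at least $\alpha\|g_{\mathcal K}\|$ to $B(v^+,\varphi)$. The other terms contribute at most $2\alpha\sum_{d\ne0}\|g_{\mathcal K+dq}\|$ in modulus. The strips $\mathcal K+dq$ are disjoint, and $|k_2|\ge|d|V$ on each of them, so this is at most $C\alpha\omega$.

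The quantity $B(\overline{v^+},\varphi)$ involves only the coefficients $g_k$ with $|k_2|>V$. By Lemma 4, it is also at most $C\alpha\omega$ in modulus. Hence

$$|B(v,\varphi)|\ge\alpha\|g_{\mathcal K}\|-C\alpha\omega.\tag{21}$$

*Step 2: a low-frequency test function.* Put $\Theta_t(z)=(z_1+u_0(z)+t\tilde v(z),z_2)$ and $w_t=\det\nabla\Theta_t$. Define

$$\phi=P_{K\nu}T_\Phi\varphi,\qquad \tilde\varphi=\int_0^1T_{\Theta_t}\phi\,dt.$$

By (11), $\|T_\Theta\phi-\varphi\|\le C/K$. Also $\|(T_{\Theta_t}-T_\Theta)\phi\|\le C\|\tilde v\|_\infty\|\nabla\phi\|\le C\alpha$. Thus $\|\tilde\varphi-\varphi\|\le C/K$.

The same estimate applies to the function $\partial_1\varphi/\nu$. The derivative $\partial_1$ commutes with $P_{K\nu}$, and it commutes with $T_\Phi$ and $T_{\Theta_t}$ up to multiplication by functions equal to $1+O(1/K)$. Therefore

$$\|\tilde\varphi-\varphi\|+\nu^{-1}\|\partial_1(\tilde\varphi-\varphi)\|\le C/K.$$

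Apply Lemma 4 to $v$ and to each later grating. This yields

$$|B(\tilde v,\tilde\varphi)-B(v,\varphi)|\le CK^{-1}\alpha(\|g\|+\omega).\tag{22}$$

We have $e_h\circ\Theta=e_h$ and $\frac d{dt}(w_tT_{\Theta_t}\phi)=\partial_1(\tilde v\,T_{\Theta_t}\phi)$. Integrating in $t$ gives the exact identity

$$\int f\phi e_h=\int g\psi e_h+B(\tilde v,\tilde\varphi),\qquad\psi=w_0T_{\Theta_0}\phi.\tag{23}$$

Its left side is at most $C\|P_{2H}f\|$ in modulus.

*Step 3: the first term on the right of (23).* The part of $g$ with $|k_2|>H/2$ contributes at most $C\nu^{-m_2}\|Dg\|$. By (18), this is at most $C\alpha\omega/\eta$.

The rest of $g$ meets only those frequencies $l$ of $\psi$ for which $H/2\le|l_2|\le3H/2$. If $u_0=0$, there are none. Otherwise $u_0$ has degree at most $d=2K^2\nu_{n-1}$ in $z_2$. A trigonometric polynomial of degree $d$ increases its sup norm by at most the factor $e^{2\pi}$ on the strip $|\operatorname{Im}z_2|\le1/d$. Applying this to $\nabla u_0$, for fixed real $z_1$, we get $|w_0|\le C$ and $|\operatorname{Im}u_0|\le C/d$ on that strip. Consequently $|\psi|\le CK\nu\,e^{CK\nu/d}$ there.

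Shifting the contour shows that the relevant part of $\psi$ has norm at most

$$C\sqrt H\,K\nu\,e^{(CK-\pi K^2)\nu/d}\le CK^2\nu^{3/2}e^{-n^2/(2K^2)}$$

for large $K$. Since $\nu^{3/2}/\alpha\le e^{Cn\log n}$, this is at most $\alpha/K$ when $n_0$ is large. Together with (21)–(23), we obtain

$$\|g_{\mathcal K}\|\le C\alpha^{-1}\|P_{2H}f\|+C\omega/\eta+C\|g\|/K.\tag{24}$$

*Step 4: the remaining frequencies.* Let $g^0$ be the part of $g$ with $|k_1|<\nu$, $|k_2|\le V$. Since $g$ is real, $\|g-g^0\|\le2\|g_{\mathcal K}\|+C\omega$. For large $K$, (11) gives

$$\|g^0\|\le C\|P_{K\nu}T_\Phi g^0\|\le C\|P_{K\nu}f\|+C\|g-g^0\|.$$

Thus $\|g\|$ is bounded by the right side of (24) with a larger $C$. Fix $K$ large enough to absorb the last term. □

## 5. Proof of the theorems.

We begin with Theorem 1. Write $G=G(\Phi)$ and define $\mu$ by $\mu^{2+\kappa}=\kappa c_0G\varepsilon^2/2$. Then $\varrho_\varepsilon(\Phi)=(1+2/\kappa)\mu^2$ and $\varepsilon^2W_1^{2\beta}N\asymp\mu^2$.

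The integral $\int|t_1|^{2\beta}(1-xa(t))_+^2\,dt$ is proportional to $x^{-\kappa}$. Using its value and its derivative at $x=1$, and passing to Riemann sums, we find

$$G\varepsilon^2\sum_k|k_1|^{2\beta}(1-\mu a_k)_+^2\sim\frac{2\mu^2}\kappa,\qquad G\varepsilon^2\sum_k|k_1|^{2\beta}\mu a_k(1-\mu a_k)_+\sim\mu^2.\tag{25}$$

All remainders below are uniform in $\Phi$.

PROOF OF (6). Fix a small $\delta>0$. Let $\Lambda$ be the multiplier $\lambda_k=\min\{1,(1+\delta-\mu a_k)_+\}$, and put $S=T_\Phi\Lambda T_\Theta$. If $d_j(k)$ is the symbol of $D_j$, then

$$I-\Lambda=\mu(M_1D_1+M_2D_2),\qquad M_j(k)=\frac{(1-\lambda_k)\overline{d_j(k)}}{\mu a_k^2},\qquad|M_1|^2+|M_2|^2\le1,$$

with $M_j(0)=0$. By Lemma 6(i) of the Appendix, the multipliers $M_j$ and $\Lambda$ commute with $w^{1/2}$ up to $o(1)$. So, for $f=T_\Phi g\in\mathcal F(\Phi)$,

$$\|f-Sf\|=\|w^{1/2}(I-\Lambda)g\|\le(1+o(1))\mu.\tag{26}$$

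Let $R=KW_1$, where $K$ is a large constant. The operator $U=T_\Phi w^{-1/2}$ is unitary, and $S-U\Lambda U^*$ has norm $o(1)$ and rank $O(N)$. Apply Lemma 6(ii) with $F(x)=\min(|x|,K)^\beta$. For $\lambda_k\ne0$ it gives

$$\|A^{-1}P_RUe_k\|^2\le G|k_1|^{2\beta}+o(W_1^{2\beta}).$$

Hence $\zeta=\varepsilon SP_RA^{-1}\xi$ satisfies

$$\mathbf E\|\zeta\|^2\le G\varepsilon^2\sum_k\lambda_k^2|k_1|^{2\beta}+o(\mu^2)\le\big(2/\kappa+C\delta+o(1)\big)\mu^2.\tag{27}$$

For rough $\Phi$ the tail $(I-P_R)f$ need not be negligible, so we estimate it too. On the range of $S$, (11) gives $\|S(I-P_R)y\|\le C\|y\|/K$. Therefore the linear equation

$$\hat f=S\big(P_RA^{-1}Y+(I-P_R)\hat f\big)$$

has a unique solution in that range. The difference $y=\hat f-Sf$ satisfies

$$y=\zeta+S(I-P_R)y-S(I-P_R)(f-Sf).$$

Since $m_j\ge1$, we have $|k|(1-\lambda_k)\le CW_1\mu a_k$. By (11), the last term thus has norm at most $C\mu/K$. It follows that $\|y-\zeta\|\le C(\mu+\|\zeta\|)/K$.

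Now $\hat f-f=(Sf-f)+\zeta+(y-\zeta)$, and $\zeta$ is centered. Use (26) and (27), and let successively $\varepsilon\to0$, $K\to\infty$ and $\delta\to0$. □

PROOF OF (7). After decreasing $r$ and increasing $L$ if necessary, we may assume that $b<1$ and $\Delta<0$. Fix a small $\delta$, and then $\tau$ small in terms of $\delta$. Constants $C$ may depend on $\delta$ but not on $\tau$. Let $Z$ and $E$ be as in Lemma 2.

Taking Fejér means, choose a real trigonometric polynomial $\chi$ of degree at most $\log W_2$ such that, uniformly,

$$\chi^2w=|\nabla\Phi_1|^{2\beta}\circ\Theta+o(1).\tag{28}$$

Then $\int\chi^2w=G+o(1)$. Let $\mathcal H'$ be the space of real functions with spectrum in $\{k:|k_1|\ge2\delta W_1,\ \mu a_k<1\}$. For small $\varepsilon$, $\chi\mathcal H'\subset\mathcal H$. Let $\theta$ be a centered Gaussian vector in $\mathcal H'$ whose covariance $\Gamma$ is the multiplier

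$$\Gamma_k=(1-\delta)\varepsilon^2|k_1|^{2\beta}\Big(\frac1{\mu a_k}-1\Big)\le\frac{C\mu^2}N.$$

Our prior is the law of $f=B\theta$, where $B=T_\Phi(I-Z)\chi$. Put also $B_0=T_\Phi\chi$.

*The support of the prior.* By the Leibniz rule and Bernstein's inequality, $Q_\Phi(\chi e_k)=Ga_k^2+o(\mu^{-2})$. So (25) gives $\mathbf EQ_\Phi(\chi\theta)\le1-\delta+o(1)$. The Gaussian quadratic forms $Q_\Phi(\chi\theta)$ and $\|\theta\|^2/\mu^2$ have $O(N)$ eigenvalues, each of size $O(1/N)$. Their variances therefore tend to zero. By (14), $\mathbf EQ_\Phi(Z\chi\theta)\le C\tau^2$.

It follows that the event $\{f\in\mathcal F(\Phi),\ \|f\|\le C\mu\}$ fails with probability at most $C\tau^2+o(1)$. Project any estimator on the ball of radius $C\mu$, and use $\mathbf E\|f\|^4\le C\mu^4$ on the exceptional event. This bounds the minimax risk by the Gaussian Bayes risk:

$$\mathcal R_\varepsilon(\Phi)\ge\operatorname{tr}\big[B^*B(\Gamma^{-1}+\mathcal I)^{-1}\big]-(C\tau+o(1))\mu^2,\qquad\mathcal I=\varepsilon^{-2}B^*A^2B.\tag{29}$$

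*The information matrix.* Let $F$ be the multiplier $\max(|l|/W_1,\tau)^{-2\beta}$. By (15),

$$\mathcal I\le\mathcal I':=\varepsilon^{-2}\big[(1+\delta)W_1^{-2\beta}B_0^*FB_0+(1+\delta^{-1})(E\chi)^*E\chi\big].$$

We may assume $\tau\le2\delta\min|\nabla\Phi_1|$. Then Lemma 6(ii) and (28) give, in $L_2$ and uniformly over the spectrum of $\mathcal H'$,

$$B_0^*FB_0e_k=|k_1/W_1|^{-2\beta}e_k+o(1).$$

Let $\mathcal I_0$ be the multiplier $(1+\delta)\varepsilon^{-2}|k_1|^{-2\beta}$. The trace norm of a matrix is at most the sum of the norms of its columns. With (15), this gives

$$\|\mathcal I'-\mathcal I_0\|_{\rm tr}\le(C\tau+o(1))\varepsilon^{-2}W_1^{-2\beta}N.$$

The resolvent identity now yields

$$\|(\Gamma^{-1}+\mathcal I')^{-1}-(\Gamma^{-1}+\mathcal I_0)^{-1}\|_{\rm tr}\le\|\Gamma\|^2\|\mathcal I'-\mathcal I_0\|_{\rm tr}\le(C\tau+o(1))\mu^2.$$

Also $\|B\|\le C$ and, by (14), $\|B^*B-B_0^*B_0\|_{\rm tr}\le C\tau N$. The diagonal entries of $B_0^*B_0$ equal $G+o(1)$. Substituting in (29), we get

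$$\mathcal R_\varepsilon(\Phi)\ge(1-\delta)G\varepsilon^2\sum_{|k_1|\ge2\delta W_1}|k_1|^{2\beta}(1-\mu a_k)_+-(C\tau+o(1))\mu^2.$$

Add the two relations in (25), and let successively $\varepsilon\to0$, $\tau\to0$ and $\delta\to0$. □

PROOF OF THEOREM 2. For $r>r_*$ the lower bound follows from (7). It therefore suffices to prove it when $b<1$.

Apply Lemma 2 with $\delta=1/4$ and a small fixed $\tau$. An operator of Hilbert–Schmidt norm $x$ has norm at most $x/\sqrt j$ on a subspace of codimension at most $j$. Use this with $j=\lfloor\dim\mathcal H/6\rfloor$ for the three operators $Z$, $\mu DZ$ and $AT_\Phi(I-Z)$. On the intersection of the three subspaces, $\|Z\theta\|\le\|\theta\|/2$ if $\tau$ is small.

Let $\mathcal V$ be the image of this intersection under $T_\Phi(I-Z)$. Then $\dim\mathcal V\ge cN$, and every $f=T_\Phi g\in\mathcal V$ satisfies

$$\mu\|Dg\|\le C\|f\|,\qquad P_{cW_1^b}f=0,\qquad\|Af\|^2\le CW_1^{\Delta_+-2\beta}\|f\|^2.\tag{30}$$

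By (12), $\mathcal R_\varepsilon(\Phi)\ge c\min(\mu^2,\varepsilon^2\mu^{-\kappa_r})$. Take $\mu=\varepsilon^{\gamma_r}$.

If $r\ge r_*$, the upper bounds hold for every $\Phi$ by (6). Let $r<r_*$, so that $b<1$ and $\Delta>0$. The maps of Lemma 5 satisfy $\Phi-\mathrm{id}=-(u\circ\Phi,0)$. By (19), they belong to $\mathcal D_r(L)$ if $\eta$ is a small constant in case (a), or if $n_1$ is large in case (b).

Since $\|P_{2H}f\|\le C\nu^\beta\|Af\|$, Lemma 3 applies with $K_1=C\nu^\beta/\alpha$ and $K_2=CW^{-m_1}/\eta$. We have

$$\nu^{2\beta}\alpha^{-2}WV\asymp\eta^{-2}W^{2\beta+1-\Delta}V=\eta^{-2}W^{m_1\kappa_r}.$$

Hence

$$\mathcal R_\varepsilon(\Phi)\le C\eta^{-2}\big(W^{-2m_1}+\varepsilon^2W^{m_1\kappa_r}\big).\tag{31}$$

In case (a), choose $\nu$ so that $W\asymp\varepsilon^{-\gamma_r/m_1}$. This proves (10). In case (b), use the largest $\nu_n$ not exceeding that value of $\nu$. Since $\nu_{n+1}/\nu_n=(n+1)^2$, $\eta_n=n^{-2}$ and $n\le C\log(1/\varepsilon)$, only a power of the logarithm is lost. The map in case (b) was defined without reference to $\varepsilon$ or $A$. □

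PROOF OF COROLLARY 1. We first check that, for fixed $\varepsilon$, $\mathcal R_\varepsilon(\Phi)$ is continuous in $\Phi$ for the $C^1$ norm. The class $\mathcal F(\Phi)$ is the orthogonal sum of the constants, which contribute $\varepsilon^2\sigma_0^2$ to the risk, and a bounded set. This set varies continuously in the Hausdorff metric of $L_2$. Indeed, as $\Psi\to\Phi$, we have $Q_\Psi(g)=(1+o(1))Q_\Phi(g)$ and $\|T_\Psi g-T_\Phi g\|\le C\|\Psi-\Phi\|_\infty\|\nabla g\|$. On a bounded set estimators may be taken bounded, and the total variation distance between the laws of $Y$ under $f$ and $f'$ is at most $C\|f-f'\|/\varepsilon$. Continuity follows.

By Theorems 1 and 2, all limit points of $\log\mathcal R_\varepsilon(\Phi)/\log\varepsilon$ lie in $[2\gamma,2\gamma_r]$. For either endpoint and each $n$, consider the set of $\Phi\in\mathcal X_r$ for which this ratio is at distance less than $1/n$ from the endpoint at some $\varepsilon<1/n$. These sets are open.

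For the endpoint $2\gamma$ they contain all smooth maps, by (7), and so they are dense. For $2\gamma_r$, take a smooth $\Psi$ and a map $\Phi$ of case (a) with small fixed $\eta$. Then $\Phi\circ\Psi$ is close to $\Psi$ in $C^r$. Smooth diffeomorphisms preserve $H^{-\beta}$, so $\|Af\|\le C_\Psi\|AT_\Psi f\|$. Therefore (31) holds for $\Phi\circ\Psi$ with another constant, and these sets are dense too. Baire's theorem completes the proof. □

PROOF OF PROPOSITION 1. The infimum over $\lambda$ is at least $\frac12\sum_l\min(|f_l|^2,\varepsilon^2\sigma_l^2)$. Let $\mu=\varepsilon^\gamma$ and $\delta=1/4$. Give $g$ independent symmetric coefficients $\pm c\mu/\sqrt N$ in an orthonormal basis of $\mathcal H$. For small $c$, the function $f=T_\Phi g$ always belongs to $\mathcal F(\Phi)$.

The numbers $x_l=\mathbf E|f_l|^2$ satisfy $x_l\le C\mu^2/N$ and $\sum_lx_l\ge c\mu^2$. By Lemma 1, for a small fixed $\tau$ at least half of this sum comes from $|l|>\tau W_1$. For those $l$ we have $\varepsilon^2\sigma_l^2\ge cx_l$. Since $\mathbf E|f_l|^4\le3x_l^2$, the Paley–Zygmund inequality gives $\mathbf E\min(|f_l|^2,\varepsilon^2\sigma_l^2)\ge cx_l$. Summing over these $l$ proves the claim. □

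## 6. Application to severely ill-posed problems.

When $\sigma_k$ grows exponentially, the low contrast of the copies costs nothing at the level of rates. We replace Assumption 1 by the following one.

ASSUMPTION 3. $\sigma_k=\exp(\alpha_0|k|^\varsigma)$ for some $\alpha_0>0$ and $\varsigma>0$.

Put $\nu_\varepsilon=\log^{1/\varsigma}(1/\varepsilon)$. In straight coordinates the minimax risk has order $\nu_\varepsilon^{-2m_1}$, as one sees from a projection estimator and a two-point bound. The extra smoothness $m_2$ is then of no use.

THEOREM 3. *Under Assumption 3, if $1<r<1+m_2-m_1$ and $L>1$, then*

$$\inf_{\Phi\in\mathcal D_r(L)}\mathcal R_\varepsilon(\Phi)\asymp\nu_\varepsilon^{-2m_1/b}.$$

*In particular, for $r\le1+(m_2-1/2)(m_2-m_1)/(2m_2)$ this order is $\nu_\varepsilon^{-2\bar m}$, where $\bar m=2m_1m_2/(m_1+m_2)$.*

PROOF. Here $b<1$. The first two properties in (30) do not involve $A$, so we may use the space $\mathcal V$ constructed for $\beta=0$. Choose $\mu\asymp\nu_\varepsilon^{-m_1/b}$ such that $\sigma_l\ge1/\varepsilon$ for all $|l|>cW_1^b$. Then $\mathcal F(\Phi)$ contains a pair $\pm f$ with $\|f\|=c\mu$ and $\|Af\|\le\varepsilon$. The bound (12) with $d=1$ gives $\mathcal R_\varepsilon(\Phi)\ge c\mu^2$.

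For the upper bound, use case (a) of Lemma 5 with a small constant $\eta$. Choose $\nu\asymp\nu_\varepsilon$ such that $\sigma_l\le\varepsilon^{-1/2}$ for $|l|\le2H$. Lemma 3 bounds the risk by $C(W^{-2m_1}+\varepsilon WV/\alpha^2)$. The second term is at most $\varepsilon$ times a power of $\log(1/\varepsilon)$, and the first has the stated order.

In the range of the last assertion, $b$ equals the first fraction in (8). □

In that range the rate is symmetric in $m_1$ and $m_2$. It is the rate for an isotropic ball of smoothness $\bar m$, whose widths have the same order as those of the anisotropic ball. For example, with Gaussian blur ($\varsigma=2$) and $m=(1,4)$, straight coordinates give the rate $\log^{-1}(1/\varepsilon)$, while the best coordinates in $\mathcal D_2(L)$ give $\log^{-8/5}(1/\varepsilon)$.

## APPENDIX

LEMMA 6. *Let $F$ be continuous on $\mathbb R^2$ with a finite limit at infinity, and let $\psi$ range over a bounded equicontinuous family of functions on $\mathbb T$. The following hold uniformly as $\mu\to0$.*

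(i) *The commutator of $\psi$ with the multiplier $F(l_1/W_1,l_2/W_2)$ tends to zero in operator norm.*

(ii) *For $\Phi\in\mathcal D_r(L)$ and $|k_j|\le2W_j$, the multiplier $F(l/W_1)$ maps $\psi\,T_\Phi e_k$ to $F(k_1\nabla\Phi_1/W_1)\,\psi\,T_\Phi e_k+o(1)$ in $L_2$.*

PROOF. Both statements hold for constant $F$ and are stable under uniform approximation of $F$. We may therefore assume that $F(x)=\int\rho(y)e^{2\pi ix\cdot y}\,dy$ with $\rho\in L_1(\mathbb R^2)$.

The multiplier in (i) is the integral, against $\rho$, of the translations by $(y_1/W_1,y_2/W_2)$. So the commutator has norm at most

$$\int|\rho(y)|\sup_{|x-x'|\le|y|/W_2}|\psi(x)-\psi(x')|\,dy,$$

which tends to zero by dominated convergence.

In (ii), the image of $\psi\,T_\Phi e_k$ at the point $x$ is

$$\int\rho(y)\,\psi(x+y/W_1)\,e^{2\pi ik\cdot\Phi(x+y/W_1)}\,dy.$$

Since $\nabla\Phi$ is equicontinuous and $W_2/W_1\to0$, for fixed $y$ we have

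$$k\cdot\Phi(x+y/W_1)=k\cdot\Phi(x)+\frac{k_1}{W_1}\nabla\Phi_1(x)\cdot y+o(1)$$

uniformly in $x$, $k$ and $\Phi$. Dominated convergence gives (ii). □

## REFERENCES

BARAUD, Y. and BIRGÉ, L. (2014). Estimating composite functions by model selection. *Ann. Inst. H. Poincaré Probab. Statist.* **50** 285–314.

CAVALIER, L., GOLUBEV, G. K., PICARD, D. and TSYBAKOV, A. B. (2002). Oracle inequalities for inverse problems. *Ann. Statist.* **30** 843–874.

CHARNOTSKII, M. I., MYAKININ, V. A. and ZAVOROTNYY, V. U. (1990). Observation of superresolution in nonisoplanatic imaging through turbulence. *J. Opt. Soc. Amer. A* **7** 1345–1350.

COMTE, F. and LACOUR, C. (2013). Anisotropic adaptive kernel deconvolution. *Ann. Inst. H. Poincaré Probab. Statist.* **49** 569–609.

DOUGLAS, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. Amer. Math. Soc.* **17** 413–415.

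EFROMOVICH, S. and PINSKER, M. (1996). Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. *Statist. Sinica* **6** 925–942.

GOLUBEV, G. K. and NUSSBAUM, M. (1990). A risk bound in Sobolev class regression. *Ann. Statist.* **18** 758–778.

GRIMM, M. A. and LOHMANN, A. W. (1966). Superresolution image for one-dimensional objects. *J. Opt. Soc. Amer.* **56** 1151–1156.

JUDITSKY, A. B., LEPSKI, O. V. and TSYBAKOV, A. B. (2009). Nonparametric estimation of composite functions. *Ann. Statist.* **37** 1360–1404.

LEPSKI, O. V. and REBELLES, G. (2020). Structural adaptation in the density model. arXiv:2002.10850.

LEPSKI, O. V. and WILLER, T. (2019). Oracle inequalities and adaptive estimation in the convolution structure density model. *Ann. Statist.* **47** 233–287.

LUKOSZ, W. (1966). Optical systems with resolving powers exceeding the classical limit. *J. Opt. Soc. Amer.* **56** 1463–1471.

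MAIR, B. and RUYMGAART, F. H. (1996). Statistical inverse estimation in Hilbert scales. *SIAM J. Appl. Math.* **56** 1424–1444.

PINSKER, M. S. (1980). Optimal filtering of square integrable signals in Gaussian white noise. *Problems Inform. Transmission* **16** 120–133.

REBELLES, G. (2015). Structural adaptive deconvolution under $L_p$-losses. arXiv:1504.06246.

RUDIN, W. (1959). Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* **10** 855–859.
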